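# On the Sample Complexity of Sparse ICA without Assuming Triangularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparsity of the mixing matrix can make independent component analysis (ICA) identifiable even when all sources are Gaussian. Ng, Zheng, Dong and Zhang proved this for mixing matrices that are triangular up to permutations, and left the finite-sample analysis open. We show that dropping triangularity can make the sample complexity superexponential. We construct $n\times n$ supports on which a matrix with independent standard Gaussian weights is almost surely the unique sparsest square root of its covariance, yet every estimator needs $\exp(\Omega(n^2/\log^{12}n))$ samples to reach a fixed relative error. This holds even when the support is known, a setting in which $O(n)$ samples suffice for every triangular matrix. More generally, $f$ entries above the diagonal can force $\exp(\Omega(f))$ samples, and $n^2\exp(O(f))$ samples suffice on our supports. The examples come from zero patterns on $k$ columns that are shared by $\exp((1/8-o(1))k^2)$ rotations of a typical matrix, with one further zero singling out the true rotation.

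## 1 Introduction

ICA seeks to undo an unknown linear mixing of independent sources. Its classical theory requires that at most one source be Gaussian (Comon, 1994), because rotating Gaussian sources does not change the distribution of the data.

A rotation does, however, usually destroy the zeros of the mixing matrix. Abrahamsen and Rigollet (2018) used this to recover very sparse random matrices from polynomially many samples. Zheng et al. (2022) gave deterministic conditions on the support under which the matrix is identifiable. Ng et al. (2023) weakened those conditions to *structural variability*, which they showed to be necessary. Their theorem also assumes faithfulness and that the matrix is triangular up to permutations.

Two extensions of that theorem suggest themselves. One is a finite-sample version, which its authors list as future work. The other is to remove triangularity, which enters their proof as a way of avoiding inequality constraints on the covariance. It is natural to hope that, for randomly drawn weights, an identifiable matrix can be estimated from a moderate number of samples.

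We show that the two extensions are incompatible. For known triangular supports, a linear number of samples is enough. Without triangularity, we construct supports that satisfy the other two assumptions and are identifiable against all competing matrices, but need $\exp(n^{2-o(1)})$ samples for all but a vanishing fraction of Gaussian weights. Allowing $\omega(\log n)$ entries above the diagonal already rules out a polynomial bound. The lower bound is unconditional, and on our supports it has the correct order in the exponent. As a by-product, we show that the Bézout bound on the number of rotations compatible with a set of zero restrictions also has the correct order in the exponent.

## 2 Problem Setting

We observe $T$ independent copies of $x=\tilde As$, where $\tilde A\in\mathbb R^{n\times n}$ is nonsingular and $s\sim\mathcal N(0,I_n)$. We write $\hat A\sim\tilde A$ if $\hat A=\tilde AP$ for a signed permutation matrix $P$. We call $\tilde A$ *identifiable* if the solutions of
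$$\min_{A\in\mathbb R^{n\times n}}\|A\|_0\quad\text{subject to}\quad AA^\top=\tilde A\tilde A^\top\tag{1}$$
are exactly the matrices $\hat A\sim\tilde A$. Ng et al. (2023) use three assumptions.

**Assumption 1 (Structural Variability).** The supports of any two columns have a symmetric difference of size at least two.

**Assumption 2 (Triangularity).** Some permutation of the rows and some permutation of the columns make the matrix lower triangular.

**Assumption 3 (Faithfulness).** Every equality constraint satisfied by the covariance is imposed by the support.

Under all three, their Theorem 1 identifies $\tilde A$ by solving (1) over the matrices that satisfy Assumption 2. Their Proposition 3 shows that Assumption 3 holds almost surely when the nonzero entries have a density.

**Definition 1 (Gaussian Weights and Error).** A matrix has *Gaussian weights* on a support $\xi$ if its entries in $\xi$ are independent $\mathcal N(0,1)$ variables and its other entries are zero. The *error* of an estimate is
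$$\operatorname{err}(\hat A,\tilde A)=\min_P\|\hat A-\tilde AP\|_F\,/\,\|\tilde A\|_F,$$
where $P$ ranges over signed permutation matrices.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\sigma_i(\cdot)$ for singular values. The orthogonal group is $\mathbb O_k$. The space $\mathfrak{so}_k$ of skew-symmetric matrices has dimension $N_k=k(k-1)/2$ and carries the norm $|X|=\|X\|_F/\sqrt2$. We abbreviate $N=N_k$. The letter $K$ denotes absolute constants. Asymptotic statements refer to $k\to\infty$ and are uniform in $n$, and "w.h.p." means with probability $1-o(1)$.

## 3 Sample Complexity without Assuming Triangularity

Section 3.1 introduces the zero pattern behind our examples, and Section 3.2 states the main result. We compare it with earlier work in Sections 3.3 and 3.4. The proofs are in the appendices.

### 3.1 Rotations Compatible with a Pattern of Zeros

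Let $C$ be a matrix with $k$ columns and $Z$ a set of its positions. Write $C_Z$ for the vector of entries in these positions. Let $V_Z=\{C:C_Z=0\}$, and let $\gamma_Z$ be the standard Gaussian measure on $V_Z$. Rotating $C$ infinitesimally changes these entries through the linear map
$$J_Z(C):\mathfrak{so}_k\to\mathbb R^Z,\qquad X\mapsto k^{-1/2}(CX)_Z .$$

**Definition 2 (Admissible Rotation).** A matrix $Q\in\mathbb O_k$ is *$Z$-admissible* for $C$ if $CQ\in V_Z$. When $|Z|=N$, it is *nondegenerate* if $\det J_Z(CQ)\ne0$.

A large determinant forces many admissible rotations (Lemma 4). The next proposition makes the determinant large while placing the zeros in a nearly linear number of rows.

**Proposition 1 (Core Pattern).** *For large $h$, put $p=\lceil h\log^6h\rceil$ and $\delta=(\log h)^{-4/3}$. There is a set $Z^\circ\subseteq[p]\times[h]$ of $N_h$ positions such that, with probability tending to one as $h\to\infty$, a matrix $C\sim\gamma_{Z^\circ}$ satisfies:*

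*(i) $|\det J_{Z^\circ}(C)|\ge\exp(-(1/2+o(1))N_h)$;*

*(ii) for every $\eta\ge\delta$, at most $25\eta N_h$ singular values of $J_{Z^\circ}(C)$ are at most $\eta$.*

The difficulty is that the zeros must be fixed before the weights are drawn. We first choose them after seeing the weights. We then show that one such choice works for most weights, by controlling the complex zeros of the determinant along a line.

### 3.2 Lower and Upper Bounds

Fix a large $k$ and any $n\ge2k\log^6k$, and apply Proposition 1 with $h=k-1$. Our mixing matrices have the form
$$\tilde A=\begin{bmatrix}C_{\rm top}&0\\ C_{\rm bot}&D\end{bmatrix},\qquad C=\begin{bmatrix}C_{\rm top}\\ C_{\rm bot}\end{bmatrix}\in\mathbb R^{n\times k},$$
where $C_{\rm top}$ is $k\times k$ and $D$ is diagonal. We call the first $k$ columns *common* and the others *private*. The zeros of $C$ lie in two disjoint groups of rows of $C_{\rm bot}$:

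- $p$ *core rows* carry the pattern $Z^\circ$ in their first $h$ columns;
- $k$ *probe rows* $r_1,\dots,r_k$ have one zero each, with row $r_j$ vanishing in column $j$.

From now on, $Z$ denotes this set of $N+1$ positions, and $Z_j=Z\setminus\{(r_j,j)\}$. All other entries of $C$ and all diagonal entries of $D$ belong to the support, which we call $\xi_{n,k}$. It has at most $k+1$ entries in each row and exactly $N$ entries above the diagonal.

**Theorem 1 (Identifiable but Hard to Estimate).** *For every $\varepsilon>0$ there is $c>0$ such that the following holds for large $k$. Let $\tilde A$ have Gaussian weights on $\xi_{n,k}$.*

*(a) Almost surely, $\tilde A$ is nonsingular, satisfies Assumptions 1 and 3, and is identifiable.*

*(b) If $T\le\exp((1/4-\varepsilon)k^2)$, every estimator has $\operatorname{err}(\hat A,\tilde A)\ge c$ w.h.p. The estimator may be randomized and may know the support.*

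*(c) If $T\ge n^2\exp(11k^2)$, some estimator has $\operatorname{err}(\hat A,\tilde A)\le e^{-k^2}$ w.h.p.*

The intuition for (b) is as follows. The covariance determines $C$ up to rotation. The zeros in $Z_k$ leave at least about $e^{k^2/8}$ rotations, and the last zero excludes all the wrong ones. But $T$ samples locate that entry only to within $T^{-1/2}$, so a fraction of about $T^{-1/2}$ of the rotations survives.

Nothing similar happens under Assumption 2, as the classical Bartlett decomposition shows.

**Proposition 2 (Triangular Supports).** *Let $\tilde A$ be nonsingular, with a known support satisfying Assumption 2. For $T\ge n$, the Cholesky factor of the sample covariance, computed in the triangular order, satisfies $\mathbb E\operatorname{err}(\hat A,\tilde A)^2\le2n/T$.*

**Corollary 1 (Cost of Relaxing Triangularity).** *There is an absolute constant $c>0$ with the following properties. In each case, Gaussian weights on the support satisfy Theorem 1(a).*

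*(a) For all large $n$, there is an $n\times n$ support on which every estimator using at most $\exp(n^2/(25\log^{12}n))$ samples has error at least $c$ w.h.p.*

*(b) Let $f\to\infty$ with $f\le n^2/\log^{13}n$. There is a support with at most $f$ entries above the diagonal on which every estimator using at most $e^{f/3}$ samples has error at least $c$ w.h.p. On this support, $n^2e^{O(f)}$ samples suffice for vanishing error.*

**Remark 1.** By part (b), no polynomial sample bound covers all identifiable supports with $\omega(\log n)$ entries above the diagonal. This remains true if each row is limited to $\omega(\sqrt{\log n})$ nonzero entries.

### 3.3 Related Results

The results of Zheng et al. (2022) and Ng et al. (2023) concern the exact covariance or the large-sample limit. Abrahamsen and Rigollet (2018) obtain polynomial sample complexity without triangularity when both the weights and the support are random, at densities up to order $n^{-1/2}$. Theorem 1 shows that random weights, low density and identifiability do not together imply such a guarantee.

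In causal discovery, nearly unfaithful weights obstruct the uniform recovery of an unknown graph (Robins et al., 2003; Uhler et al., 2013). In Theorem 1 the graph is given. Anderson et al. (2014) and Xiao et al. (2026) study statistical hardness in overcomplete ICA, whereas our mixing matrices are square. We know of no earlier superpolynomial lower bound for square Gaussian ICA with a known, identifiable support and random weights.

Several ideas in the proofs come from elsewhere. We use volume sampling (Deshpande et al., 2006; Avron and Boutsidis, 2013) and the comparison of a planted model with an unplanted one (Achlioptas and Coja-Oghlan, 2008). The midpoint argument for quadratic maps is the standard proof of a theorem of Wang (1980). Our proof of identifiability adapts the use of stresses and tangent spaces in generic global rigidity (Connelly, 2005; Gortler et al., 2019).

### 3.4 Connection with Rotations in Factor Analysis

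Fixing a rotation by zero restrictions is a standard problem in factor analysis and in structural vector autoregressions. With exactly $N$ zeros, uniqueness requires a recursive pattern (Rubio-Ramírez et al., 2010; Cui and Xu, 2025). For other patterns, Bacchiocchi and Kitagawa (2020) bound the number of isolated solutions by $2^{k(k+1)/2}$. Our pattern shows that the exponent can indeed be quadratic, for real solutions and typical weights.

**Theorem 2 (Number of Rotations).** *Let $C\sim\gamma_{Z_k}$. W.h.p., the number of nondegenerate $Z_k$-admissible rotations for $C$ lies between $\exp((1/8-o(1))k^2)$ and $2^{k(k+1)/2}$.*

## 4 Conclusion

Triangularity is not needed for identifiability in our examples, but its absence raises the sample complexity from $O(n)$ to $\exp(n^{2-o(1)})$. A polynomial finite-sample theory of sparse Gaussian ICA therefore needs structural conditions beyond identifiability, even when the weights are random. Our analysis has three limitations. The core pattern is obtained by an existence argument. We do not know whether the logarithmic factors can be removed. Finally, our upper bound covers only the supports $\xi_{n,k}$, so other identifiable supports might be harder still.

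# Appendices

## A Preliminaries

We use the following standard facts.

**(F1)** If $\mathcal G\subseteq\mathbb R^m$ has standard Gaussian measure at least $e^{-u}$, a standard Gaussian vector is within distance $\sqrt{2u}+t$ of $\mathcal G$ with probability at least $1-e^{-t^2/2}$ (Ledoux, 2001).

**(F2)** An $a\times b$ matrix with $a\ge b$ and independent, centered, unit-variance, uniformly subgaussian entries has all singular values in $\sqrt a\pm K\sqrt b$, with probability at least $1-2e^{-b}$ (Vershynin, 2018, Theorem 4.6.1). A $k\times k$ matrix whose entries are zero or independent $\mathcal N(0,1)$ has norm at most $4\sqrt k$ with probability at least $1-e^{-k}$. Indeed, its expected norm is at most $2\sqrt k$, and the norm concentrates.

**(F3)** Let $M_1,M_2$ be square matrices, and let $\mu_i$ be the eigenvalues of $M_1M_2$. The majorization theorems of Weyl and Horn, together with $1+ab\le(1+a)(1+b)$, give
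$$\sum_i\log(1+|\mu_i|^2)\le\sum_i\log(1+\sigma_i(M_1)^2)+\sum_i\log(1+\sigma_i(M_2)^2).$$
Also, $\sum_i(\sigma_i(M_1)-\sigma_i(M_2))^2\le\|M_1-M_2\|_F^2$ (Bhatia, 1997).

**(F4)** Let $\mathcal E$ be a measurable subset of a convex body $\mathcal B\subset\mathbb R^m$. A polynomial $F$ of degree at most $j$ satisfies $\sup_{\mathcal B}|F|\le(4m|\mathcal B|/|\mathcal E|)^j\sup_{\mathcal E}|F|$ (Brudnyi and Ganzburg, 1973).

**(F5)** For any $N$ prescribed zeros, a matrix has at most $2^{k(k+1)/2}$ nondegenerate admissible rotations. This is Bézout's bound for $k(k+1)/2$ quadratic and $N$ linear equations in $k^2$ unknowns.

## B Proofs of Useful Lemmas

**Lemma 1 (Distance to Complex Zeros).** *Let $F$ be a nonzero real polynomial of degree at most $d$ on $\mathbb R^m$, and let $x$ be standard Gaussian. The probability that $F$ has a complex zero within distance $\rho$ of $x$ is at most $96md^2\rho$.*

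*Proof.* Put $R=48md\rho$ and fix $v\neq0$ in the real unit ball. On almost every line parallel to $v$, the restriction of $F$ has at most $d$ complex roots. Hence $w\mapsto F(x+wv)$ has a root with $|w|\le R$ with probability at most $dR$. By Fubini's theorem and Markov's inequality, outside an event of probability $2dR$, the vectors $v$ with no such root form a set $\mathcal E$ filling at least half of the ball.

Write $F(x+v)=F(x)(1+\sum_{j\ge1}F_j(v))$, with $F_j$ homogeneous of degree $j$. Factoring in $w$ gives $|F_j(v)|\le(d/R)^j$ on $\mathcal E$. By (F4), $|F_j|\le(8md/R)^j$ on the whole ball.

For real $u,v$, the number $2^{-j}F_j(u+iv)$ is a Fourier coefficient of $\theta\mapsto F_j(u\cos\theta+v\sin\theta)$. So $\|u+iv\|\le\rho$ implies $|F_j(u+iv)|\le(16md\rho/R)^j=3^{-j}$. These bounds sum to less than one, so $F(x+u+iv)\ne0$. ∎

For a matrix $G$, put $\mathcal T_G=\{GH^\top+HG^\top:\operatorname{supp}H\subseteq\operatorname{supp}G\}$. We will repeatedly use the following elementary fact for $G$ of full column rank:
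$$GH^\top+HG^\top=0\iff H=GX\text{ for a skew-symmetric }X.\tag{2}$$

**Lemma 2 (Generic Factors).** *Suppose that the nonzero entries of $G$ are algebraically independent over $\mathbb Q$ and that $\dim\mathcal T_G=\|G\|_0$. If $G'G'^\top=GG^\top$ and $\|G'\|_0\le\|G\|_0$, then $\|G'\|_0=\|G\|_0$ and $\mathcal T_{G'}=\mathcal T_G$. Moreover, the nonzero entries of $G'$ are algebraically independent.*

*Proof.* Real numbers are algebraically independent over $\mathbb Q$ exactly when derivations of the field $\mathbb R$ can take arbitrary values on them. For a derivation $\partial$, applied entrywise,
$$G(\partial G)^\top+(\partial G)G^\top=G'(\partial G')^\top+(\partial G')G'^\top,$$
and $\partial G'$ is supported in $\operatorname{supp}G'$. The left side ranges over all of $\mathcal T_G$. Thus $\mathcal T_G\subseteq\mathcal T_{G'}$, and the vectors $\partial G'$ fill a subspace of dimension at least $\|G\|_0$. Since they lie in a space of dimension $\|G'\|_0\le\|G\|_0$, all three claims follow. ∎

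## C Proof of Proposition 1

In this appendix only, $N=N_h$. Put $L=\log h$ and $\varphi=L^{-5}$.

**Step 1: a pool of candidate zeros.** Include each position of $[p]\times[h]$ in a set $Z_0$ independently with probability $\varphi$, and draw $Y\sim\gamma_{Z_0}$. Let $I_j$ be the set of rows that meet $Z_0$ in column $j$. By Chernoff's bound, w.h.p. every row contains at most $2\varphi h$ positions of $Z_0$, and $|I_j|=(1+o(1))hL$ for all $j$. In particular, $m=|Z_0|=(2+o(1))LN$.

Given $I_j$, the entries of $Y$ in rows $I_j$ and columns other than $j$ are independent and subgaussian, with variance $1-\varphi$. By (F2), w.h.p. all these submatrices have singular values $(1+o(1))\sqrt{hL}$. Since $X_{jj}=0$ for $X\in\mathfrak{so}_h$, summing over the columns of $X$ shows that $W=J_{Z_0}(Y)$ satisfies
$$\text{all eigenvalues of }W^\top W\text{ equal }(1+o(1))\,m/N.\tag{3}$$
Fix a set $Z_0$ with the above counts for which (3) has $\gamma_{Z_0}$-probability at least $1/2$.

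**Step 2: choosing the zeros after the weights.** Fix $Y$ satisfying (3). For $S\subseteq Z_0$, let $W_S$ consist of the rows of $W$ indexed by $S$. Draw an $N$-element set $S$ with probability $\det(W_S)^2/\det(W^\top W)$. These probabilities sum to one by the Cauchy–Binet formula. With probability at least $3/4$,
$$\det(W_S)^2\ge\frac{\det(W^\top W)}{4\binom mN}\ge e^{-(1+o(1))N},\tag{4}$$
where we used $\binom mN\le(em/N)^N$.

Put $\Psi(\eta)=\sum_i\log(1+\eta^2/\sigma_i(W_S)^2)$, and let $\mathsf e_r$ denote the $r$-th elementary symmetric function of the eigenvalues. A set of $N-r$ rows lies in $\binom{m-N+r}{r}$ sets $S$. Expanding in principal minors therefore gives
$$\mathbb E\,e^{\Psi(\eta)}\le\frac{\sum_S\det(W_SW_S^\top+\eta^2I)}{\det(W^\top W)}=\sum_{r=0}^N\eta^{2r}\binom{m-N+r}{r}\mathsf e_r\big((W^\top W)^{-1}\big).$$
By (3), the $r$-th term is at most
$$\eta^{2r}\,\frac{m^r}{r!}\,\frac{N^r}{r!}\Big(\frac{2N}m\Big)^r=\frac{(\sqrt2\,\eta N)^{2r}}{(r!)^2}.$$
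Hence $\mathbb E\,e^{\Psi(\eta)}\le e^{3\eta N}$. Apply Markov's inequality at $\eta=\delta,2\delta,4\delta,\dots$ and use monotonicity. W.h.p.,
$$\Psi(\eta)\le8\eta N\quad\text{for all }\eta\ge\delta.\tag{5}$$
So every $Y$ satisfying (3) has a set $S$ for which (4) and (5) hold.

**Step 3: fixing one choice.** There are $\binom mN\le e^{KN\log L}$ possible sets. Hence some set $Z^\circ\subseteq Z_0$ satisfies (4) and (5) for all $Y$ in a set $\mathcal G\subseteq V_{Z_0}$ of measure at least $e^{-KN\log L}$. Write $J=J_{Z^\circ}$.

Draw $C\sim\gamma_{Z^\circ}$ and decompose it as $C'+C''$, where $C'\sim\gamma_{Z_0}$ and $C''$ is supported on $Z_0\setminus Z^\circ$. By (F1), w.h.p. some $Y\in\mathcal G$ has $\|C'-Y\|_F^2\le KN\log L$.

For any $H$, the row of $J(H)$ indexed by $(i,j)$ has squared norm at most $h^{-1}\sum_lH_{il}^2$. The row counts of Step 1 then give
$$\|J(C'-Y)\|_F^2\le2\varphi\|C'-Y\|_F^2,\qquad \mathbb E\|J(C'')\|_F^2\le2\varphi N.$$
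Since $\varphi\log L=o(L^{-4})$, the matrix $E=J(C)-J(Y)$ satisfies, w.h.p.,
$$\|E\|_F^2\le\delta^3N,\qquad\|C-Y\|_F\le h^2.\tag{6}$$

By (5), at most $24\eta N$ singular values of $J(Y)$ are at most $2\eta$. By (F3) and (6), at most $\delta^3N/\eta^2\le\eta N$ singular values move by more than $\eta$. This proves (ii).

**Step 4: transferring the determinant.** Let $\mu_i$ be the eigenvalues of $-J(Y)^{-1}E$, so that
$$\det J(Y+w(C-Y))=\det J(Y)\prod_i(1-w\mu_i).$$
Apply (F3) to $\delta J(Y)^{-1}$ and $-E/\delta$. Together with (5) and (6), it gives
$$\Theta:=\sum_i\log(1+|\mu_i|^2)\le\Psi(\delta)+\|E\|_F^2/\delta^2\le9\delta N.$$

The polynomial $\det J$ is nonzero on $V_{Z^\circ}$, because $Y\in V_{Z^\circ}$. It has degree $N$ and at most $h^3$ variables. By Lemma 1, w.h.p. it has no complex zero within distance $h^{-8}$ of $C$. For $\mu_i\ne0$, the point $Y+\mu_i^{-1}(C-Y)$ is such a zero, at distance $|1-\mu_i|\,\|C-Y\|_F/|\mu_i|$ from $C$. Hence $|\mu_i|>1/2$ implies $|1-\mu_i|\ge h^{-11}$.

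At most $5\Theta$ eigenvalues have $|\mu_i|>1/2$. The others satisfy $-\log|1-\mu_i|\le2|\mu_i|$, and their squared moduli sum to at most $2\Theta$. Therefore
$$-\sum_i\log|1-\mu_i|\le55L\Theta+3\sqrt{N\Theta}=o(N),$$
because $L\delta\to0$. With (4), this proves (i). ∎

## D Proof of Theorem 1

### D.1 Regular Matrices and Their Rotations

We call $C\in V_{Z_k}$ *regular* if it has the following properties, where the $o(1)$ term is the fixed sequence supplied by Lemma 3.

- **(R1)** $|\det J_{Z_k}(C)|\ge e^{-(1/2+o(1))N}$.
- **(R2)** For every $\eta\ge\delta$, at most $30\eta N$ singular values of $J_{Z_k}(C)$ are at most $\eta$.
- **(R3)** $\|(CH)_{Z_k}\|\le4\sqrt k\,\|H\|_F$ for every $H\in\mathbb R^{k\times k}$.
- **(R4)** Every $Z_k$-admissible rotation $Q\ne I$ for $C$ has $\|Q-I\|_F\ge k^{-10}$.

None of these properties involves row $r_k$.

**Lemma 3 (Regularity Is Typical).** *A matrix $C\sim\gamma_Z$ is regular w.h.p. Moreover, w.h.p. (R1) holds with every $Z_j$ in place of $Z_k$, and (R3) holds with $Z$ in place of $Z_k$.*

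*Proof.* For (R1), split the coordinates of $X$ into those of $\mathfrak{so}_h$ and $X_{k1},\dots,X_{kh}$. Split the rows of $J_{Z_j}(C)$ into $Z^\circ$ and $h$ probes. The upper-left block is $\sqrt{h/k}\,J^\circ$, where $J^\circ$ is the matrix of Proposition 1.

In the lower-right block, put probe $l<k$ in position $l$, and put probe $k$ in position $j$ if $j<k$. Up to signs and the factor $k^{-1/2}$, the diagonal entries of this block are the entries $C_{r_l,k}$ and, if $j<k$, the entry $C_{r_k,j}$. They are independent Gaussians that occur nowhere else in $J_{Z_j}(C)$.

The Schur complement is therefore $k^{-1/2}(\operatorname{diag}(g)+M)$, with $g$ standard Gaussian and $M$ independent of $g$. The ratio of the $l$-th and $(l-1)$-th leading principal minors of $\operatorname{diag}(g)+M$ is $g_l$ plus a quantity independent of $g_l$. It has modulus at least $k^{-3}$ except with probability $k^{-3}$. A union bound over $j$ and $l$ gives
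$$|\det J_{Z_j}(C)|\ge e^{-O(k\log k)}|\det J^\circ|\quad\text{for all }j.$$

For (R2), intersect the span of the right singular vectors with singular value at most $\eta$ with $\mathfrak{so}_h$. This loses at most $h$ dimensions, and Proposition 1(ii) applies.

For (R3), note that the rows of $J^\circ$ belonging to one column involve only $h-1$ coordinates. Since $J^\circ$ is nonsingular, every column contains at most $k$ positions of $Z$. Apply (F2) to the corresponding rows of $C$, one column of $H$ at a time.

For (R4), let $C_*$ consist of the rows that meet $Z_k$. W.h.p. $\|C_*\|_F\le k^2$ and, by Lemma 1, $\det J_{Z_k}$ has no zero within distance $k^{-8}$ of $C_*$. Suppose that $Q$ is admissible and $0<\|Q-I\|_F<1$. Then $X=(Q+I)^{-1}(Q-I)$ is skew-symmetric and nonzero. The midpoint $\bar C=C(I+Q)/2$ lies in $V_{Z_k}$, and so does $\bar CX=C(Q-I)/2$. Thus $\det J_{Z_k}(\bar C)=0$, which forces $k^2\|Q-I\|_F\ge k^{-8}$. ∎

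**Lemma 4 (Change of Variables).** *Let $C\sim\gamma_{Z_k}$, and let $Q$ be independent and uniform on $\mathbb O_k$. For every measurable set $\mathcal E$ of pairs whose first member is regular,*
$$\mathbb P((C,Q)\in\mathcal E)\le e^{-(1/8-o(1))k^2}\sup_{Y\in\mathbb R^{n\times k}}\#\{Q:(YQ,Q)\in\mathcal E\}.$$

*Proof.* The map $(C,Q)\mapsto Y=CQ^\top$ has differential $(\dot C,QX)\mapsto(\dot C-CX)Q^\top$. Its Jacobian is therefore $k^{N/2}|\det J_{Z_k}(C)|$. Since $\|Y\|_F=\|C\|_F$, the density of $\gamma_{Z_k}$ at $C$ is $(2\pi)^{N/2}$ times the standard Gaussian density at $Y$. The area formula gives
$$\nu\,\mathbb E\big[\mathbf 1_{\mathcal E}\,|\det J_{Z_k}(C)|\big]=\mathbb E_Y\#\{Q:(YQ,Q)\in\mathcal E\},\qquad\nu=\operatorname{vol}(\mathbb O_k)\Big(\frac k{2\pi}\Big)^{N/2},$$
where $Y$ is standard Gaussian. In our metric, $\operatorname{vol}(\mathbb O_k)=\prod_{i=1}^k2\pi^{i/2}/\Gamma(i/2)$. By Stirling's formula,
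$$\log\nu=\sum_{i=1}^k\frac i2\Big(1+\log\frac ki\Big)+O(k\log k)=\frac38k^2+O(k\log k).$$
By (R1), $|\det J_{Z_k}(C)|\ge e^{-(1/4+o(1))k^2}$ on $\mathcal E$, and the claim follows. ∎

**Lemma 5 (Few Rotations in a Small Ball).** *Fix $Y\in\mathbb R^{n\times k}$, and let $\mathcal R=\{Q\in\mathbb O_k:YQ\text{ is regular}\}$. For $Q_0\in\mathcal R$ and $0<s\le1$, at most $\exp((K\sqrt s+o(1))k^2)$ elements of $\mathcal R$ satisfy $\|Q-Q_0\|_F\le s\sqrt k$.*

*Proof.* Put $\eta=\max(\sqrt s,\delta)$. We first partition these elements into at most $e^{K\eta k^2}$ cells of diameter at most $s\sqrt k/2$. Replacing $Y$ by $YQ_0$, assume that $Q_0=I$.

Write $Q=I+X-S$, with $X$ skew-symmetric and $S$ symmetric. Orthogonality gives $2S=(Q-I)^\top(Q-I)$. Thus $S\succeq0$, $\|S\|\le2$ and $\operatorname{tr}S\le s^2k/2$. Admissibility gives
$$J_{Z_k}(Y)X=k^{-1/2}(YS)_{Z_k}.$$
Let $\Pi$ project onto the right singular vectors of $J_{Z_k}(Y)$ with singular value at most $\eta$. For two elements $Q,Q'$, property (R3) yields $|(I-\Pi)(X-X')|\le4\|S-S'\|_F/\eta$. Hence
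$$\|Q-Q'\|_F\le\sqrt2\,|\Pi(X-X')|+7\|S-S'\|_F/\eta.\tag{7}$$

Put $\rho=\lceil10^4sk\rceil$, and let $GG^\top$, with $G\in\mathbb R^{k\times\rho}$, be a best approximation of $S$ of rank at most $\rho$. Then
$$\|G\|\le\sqrt2,\qquad\|G\|_F\le s\sqrt{k/2},\qquad\|S-GG^\top\|_F\le\frac{\operatorname{tr}S}{\sqrt\rho}\le\frac{\eta s\sqrt k}{200}.$$
Choose cells on which $\|G-G'\|\le\eta/100$ and $|\Pi(X-X')|\le s\sqrt k/8$. By the volume bound for coverings and (R2), it suffices to use $(K/\eta)^{k\rho}K^{30\eta N}$ cells. This is $e^{O(\eta k^2)}$, because $s\le\eta^2$ and $\eta\ge\delta$. Within a cell, $\|S-S'\|_F\le\eta s\sqrt k/40$, so (7) gives the required diameter.

Now choose a center from $\mathcal R$ in each nonempty cell and repeat with $s/2$. After $O(\log k)$ rounds, (R4) leaves at most one element in each cell. The logarithm of the total count is at most $K(\sqrt s+\delta\log k)k^2$, and $\delta\log k\to0$. ∎

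### D.2 Proof of Part (a)

Almost surely, the nonzero entries of $\tilde A$ are algebraically independent, which we assume. Then $C_{\rm top}$ and $\tilde A$ are nonsingular. Common columns $j$ and $l$ differ in rows $r_j$ and $r_l$, and all other pairs of columns clearly differ in at least two rows. So Assumption 1 holds. Assumption 3 holds almost surely by Proposition 3 of Ng et al. (2023).

By Lemma 3, each $\det J_{Z_j}$ is a nonzero polynomial on $V_Z$, so it does not vanish at $C$. By (2), $\dim\mathcal T_C=\|C\|_0$. Let $B$ satisfy $BB^\top=\tilde A\tilde A^\top$ and $\|B\|_0\le\|\tilde A\|_0$. We show that $B\sim\tilde A$.

**Step 1: the private columns.** Put $\pi=[-C_{\rm bot}C_{\rm top}^{-1},\ I]$, whose kernel is the column space of $C$. The map $M\mapsto\pi M\pi^\top$ annihilates $\mathcal T_C$. It sends the tangent directions of the private columns to linearly independent diagonal matrices. Thus $\dim\mathcal T_{\tilde A}=\|\tilde A\|_0$, and Lemma 2 gives $\mathcal T_B=\mathcal T_{\tilde A}$.

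Let $b$ be a column of $B$ with $\pi b\ne0$, and let $i\in\operatorname{supp}b$. Since $be_i^\top+e_ib^\top\in\mathcal T_B$, the matrix
$$(\pi b)(\pi e_i)^\top+(\pi e_i)(\pi b)^\top$$
is diagonal. It has rank at most two, and its column space contains $\pi e_i$. So $\pi e_i$ has at most two nonzero coordinates. This excludes $i\le k$, because $C_{\rm bot}$ has at least three rows without zeros, each of which gives a nonzero coordinate. For $i>k$, diagonality forces $\pi b$ to be a multiple of $\pi e_i$. Hence $b$ is a multiple of a single $e_i$ with $i>k$.

As $B$ is nonsingular, it has exactly one such column for each $i>k$, and its other $k$ columns lie in $\ker\pi$. Applying $\pi$ to $BB^\top=\tilde A\tilde A^\top$ shows that the former are the private columns of $\tilde A$, up to sign. The latter form a matrix $CQ$ with $Q\in\mathbb O_k$ and $\|CQ\|_0\le\|C\|_0$. By Lemma 2, $CQ$ has exactly $N+1$ zeros and $\mathcal T_{CQ}=\mathcal T_C$.

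**Step 2: a generic stress.** The matrices $\Lambda$ supported on $Z$ and satisfying
$$\langle\Lambda,CX\rangle=0\quad\text{for all }X\in\mathfrak{so}_k\tag{8}$$
form a line. It is spanned by the matrix $\Lambda_0(C)$ of signed maximal minors of $\sqrt kJ_Z(C)$. Put $\Lambda=t\Lambda_0(C)$, with $t$ transcendental over the entries of $C$. Since $\det J_{Z_j}(C)\ne0$, row $r_j$ of $\Lambda$ is a nonzero multiple of $e_j^\top$. Consequently,
$$X\in\mathfrak{so}_k\ \text{ and }\ \operatorname{supp}(\Lambda X)\subseteq Z\quad\Longrightarrow\quad X=0.\tag{9}$$

We claim that the entries of $\Lambda$ on $Z$ are algebraically independent. The map $(C,t)\mapsto t\Lambda_0(C)$ is polynomial with rational coefficients, so it suffices to show that its differential is onto $\mathbb R^Z$. Let $\dot\Lambda$ be supported on $Z$. Since $\langle\Lambda,\dot CX\rangle=-\langle\Lambda X,\dot C\rangle$, property (9) lets us choose $\dot C\in V_Z$ with
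$$\langle\Lambda,\dot CX\rangle=-\langle\dot\Lambda,CX\rangle\quad\text{for all }X\in\mathfrak{so}_k.$$
Differentiating (8) shows that the derivative of $\Lambda$ along $\dot C$ differs from $\dot\Lambda$ by a multiple of $\Lambda$. Varying $t$ supplies that multiple, which proves the claim. By (2) and (9), we also have $\dim\mathcal T_\Lambda=\|\Lambda\|_0=N+1$.

**Step 3: the rotation.** Let $H'$ be supported in $\operatorname{supp}(CQ)$. From $\mathcal T_{CQ}=\mathcal T_C$ and (2), we get $H'Q^\top=H+CX$ with $H\in V_Z$ and $X\in\mathfrak{so}_k$. Hence
$$\langle\Lambda Q,H'\rangle=\langle\Lambda,H+CX\rangle=0.$$
So $\Lambda Q$ is supported on the $N+1$ zeros of $CQ$. Lemma 2, applied to $\Lambda$ and $\Lambda Q$, shows that the nonzero entries of $\Lambda Q$ are algebraically independent.

The probe rows of $\Lambda Q$ are nonzero multiples of the rows of $Q$, so they are pairwise orthogonal. Algebraic independence forces their supports to be disjoint. There are $k$ of them in $k$ columns, so $Q$ is a signed permutation matrix. ∎

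### D.3 Proof of Part (b)

**Step 1: reduction to the common columns.** Let $\hat C$ consist of the $k$ longest columns of $\hat A$. Align $\hat A$ optimally with $\tilde A$, and let $\Delta_u$ be the error in column $u$. Pair each unselected common column $u$ with a selected private column $v$. Since $\|\hat a_u\|\le\|\hat a_v\|$,
$$\|\hat a_v-\tilde a_u\|\le2\|\hat a_v\|+\Delta_u\le2\|D\|+2\Delta_v+\Delta_u.$$
W.h.p., $\|D\|\le2\sqrt{\log n}$ and $\|\tilde A\|_F\le2\sqrt{nk}$. On this event, an error below $c$ implies
$$\|\hat C-CP\|_F\le(6c+o(1))\sqrt{nk}\tag{10}$$
for some $k\times k$ signed permutation matrix $P$.

**Step 2: blurring the last zero.** Put $\tau=1/(k\sqrt T)$. Let $C'$ be $C$ with the entry $(r_k,k)$ replaced by $\tau g$, where $g$ is an independent standard Gaussian. Let $d$ be the private weight in row $r_k$.

Given the common sources, this change shifts one coordinate of variance $d^2$ by $\tau gs_k$. Given the weights, the Kullback–Leibler divergence between the two laws of the sample is therefore at most $T\tau^2g^2/(2d^2)$. By Pinsker's inequality, generating the data from $C'$ changes the probability of (10) by at most $\mathbb E\min(1,|g|/(k|d|))=o(1)$.

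W.h.p., $\|C'-C\|_F\le1$ and $C'$ is regular. Also $\sigma_{\min}(C')\ge\sqrt n/2$ w.h.p., by (F2) applied to the at least $n/2-k$ rows without zeros. Finally, the law of $C'$ has density at most $1/\tau$ with respect to $\gamma_{Z_k}$.

**Step 3: counting.** Draw $Q$ uniformly from $\mathbb O_k$, independently of everything else, and put $Y=C'Q^\top$. We may generate the data as
$$x_t=(YY^\top+\operatorname{diag}(0,D^2))^{1/2}z_t,$$
with independent standard Gaussian vectors $z_t$. Condition on $D$, on the $z_t$, and on the estimator's own randomness. Then $\hat C$ is a function of $Y$.

Let $\mathcal E$ be the set of pairs $(C',Q)$ such that $C'$ is regular, $\sigma_{\min}(C')\ge\sqrt n/2$, and
$$\|\hat C(C'Q^\top)-C'P\|_F\le7c\sqrt{nk}\quad\text{for some }P.$$
For fixed $Y$ and $P$, any two matrices $Q$ with this property are within distance $28c\sqrt k$ of each other. Take $c\le1/28$. Lemma 5 gives
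$$\#\{Q:(YQ,Q)\in\mathcal E\}\le2^kk!\,e^{(K\sqrt c+o(1))k^2}.$$
By Lemma 4 and Steps 1 and 2,
$$\mathbb P\big(\operatorname{err}(\hat A,\tilde A)<c\big)\le o(1)+k\sqrt T\,\exp\!\big(-(1/8-K\sqrt c-o(1))k^2\big).$$
If $K\sqrt c\le\varepsilon/4$, this tends to zero for $T\le e^{(1/4-\varepsilon)k^2}$. ∎

### D.4 Proof of Part (c)

Put $\sigma=e^{-2k^2}$ and $\beta=e^{-5k^2}$. By Lemma 3, w.h.p. every $J_{Z_j}(C)$ has norm at most $6$ and satisfies (R1). Its least singular value is then at least $\sigma$.

The Cholesky factor $R$ of $\tilde A\tilde A^\top$ is obtained from $\tilde A$ by changing signs in $D$ and replacing $C$ by $CU$ for some $U\in\mathbb O_k$. By (11) below and Markov's inequality, the sample Cholesky factor satisfies $\|\hat R-R\|_F\le\beta$ w.h.p. Let $\hat Y$ be its first $k$ columns. The estimator selects $\hat Q\in\mathbb O_k$ with
$$\|(\hat Y\hat Q)_Z\|\le\beta,\qquad\sigma_{\min}\big(J_{Z_j}(\hat Y\hat Q)\big)\ge\sigma/2\quad\text{for all }j,$$
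and outputs $\hat R$ with $\hat Y$ replaced by $\hat Y\hat Q$. The choice $\hat Q=U^\top$ is feasible.

For any feasible choice, $Q=U\hat Q$ satisfies $\|(CQ)_Z\|\le2\beta$ and $\sigma_{\min}(J_{Z_j}(CQ))\ge\sigma/3$. By (R3) for $Z$, the map $X\mapsto k^{-1/2}(CQe^X)_{Z_j}$ has second derivative bounded by an absolute constant. Since $\beta=o(\sigma^2)$, the Newton–Kantorovich theorem gives a nondegenerate $Z_j$-admissible rotation $Q_j$ for $C$ with $\|Q_j-Q\|_F\le K\beta/\sigma$. In particular,
$$|(CQ_j)_{r_j,j}|\le K\sqrt k\,\beta/\sigma.$$

By (F5), there are at most $2^{k(k+1)/2}$ nondegenerate $Z_j$-admissible rotations, and this set does not depend on row $r_j$. For each such rotation $Q'$, the entry $(CQ')_{r_j,j}$ is conditionally a centered Gaussian with variance $1-Q'^{\,2}_{jj}$. A union bound shows that, w.h.p., for all $j$ and all such $Q'$,
$$|(CQ')_{r_j,j}|\ge2^{-k^2}\big(1-Q'^{\,2}_{jj}\big)^{1/2}.$$
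Taking $Q'=Q_j$ shows that column $j$ of $Q$ is within $K\sqrt k\,2^{k^2}\beta/\sigma$ of $\pm e_j$. Thus $Q$ is within $e^{-2k^2}$ of a diagonal sign matrix, and the error is at most $e^{-k^2}$. ∎

## E Proofs of Other Results

### E.1 Proof of Proposition 2

After permutations and sign changes, $\tilde A$ is the Cholesky factor $R$ of the covariance. By the Bartlett decomposition, the sample Cholesky factor is $\hat R=R(I+\Delta)$, where $\Delta$ is lower triangular with independent entries. Below the diagonal they are $\mathcal N(0,1/T)$, and $(1+\Delta_{ii})^2$ is distributed as $\chi^2_{T-i+1}/T$ with $1+\Delta_{ii}>0$.

The matrix $\mathbb E\Delta\Delta^\top$ is therefore diagonal. Using $(\sqrt x-1)^2\le(x-1)^2$, its $i$-th entry is at most
$$\frac{i-1}T+\frac2T+\frac{(i-1)^2}{T^2}\le\frac{2n}T.$$
Hence
$$\mathbb E\|\hat R-R\|_F^2\le\frac{2n}T\|R\|_F^2.\tag{11}$$
∎

### E.2 Proof of Corollary 1

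Apply Theorem 1 with $\varepsilon=1/20$, so that the lower bound is $e^{k^2/5}$. For (a), take $k=\lfloor n/(2\log^6n)\rfloor$. For (b), take the largest $k$ with $N_k\le f$, so that $k^2=(2-o(1))f$. In both cases, $n\ge2k\log^6k$ for large $n$. ∎

### E.3 Proof of Theorem 2

The upper bound is (F5). For the lower bound, fix $\varepsilon>0$ and put $M=e^{(1/8-\varepsilon)k^2}$. Let $\mathcal E$ consist of the pairs $(C,Q)$ such that $C$ is regular and at most $M$ rotations of $C$ are regular. For every $Y$, at most $M$ matrices $Q$ satisfy $(YQ,Q)\in\mathcal E$. Lemma 4 gives $\mathbb P(\mathcal E)=o(1)$.

By Lemma 3, $C$ is regular w.h.p., so w.h.p. it has more than $M$ regular rotations. Each of them is admissible and, by (R1), nondegenerate. ∎
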